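# Certifying the output of RFCI in high-dimensional linear Gaussian systems with randomly rescaled mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding from data whether the edge marks returned by the RFCI algorithm can be trusted, when there may be arbitrarily many latent and selection variables. The known high-dimensional guarantee assumes strong faithfulness, which cannot be tested. We study linear Gaussian systems with bounded variances, bounded covariance eigenvalues and nonnegligible noise. An adversary chooses the graph and its coefficients. The scale and the noise variance of each observed variable are then perturbed by independent uniform factors. We run RFCI with conditioning sets of bounded size, and abstain unless the low-order sample partial correlations show a gap near zero. We prove that the probability of returning a graph with any wrong mark tends to zero uniformly over such systems, also when $p\gg n$. Here tails are exactly correct, and arrowheads are correct up to effects of vanishing size. Neither faithfulness nor sparsity of the graph is assumed. If $p$ grows polynomially, the check is passed by strongly faithful distributions with bounded RFCI degree and margin $n^{-d}$, for every $d<1/6$. For $d>1/6$, no procedure has both properties. The main tool is a dimension-free inequality showing that accidental independences are accompanied by near misses.

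## 1. Introduction

We consider the reliability of causal conclusions that are drawn from a finite sample on many variables. Section 1.1 recalls what is known under strong faithfulness and its relaxations. Section 1.2 explains why a large number of variables causes a separate difficulty, and Section 1.3 describes our results.

### 1.1. Strong faithfulness

The RFCI algorithm of Colombo, Maathuis, Kalisch and Richardson [5] uses conditional independence tests to construct a partial ancestral graph (PAG). A tail at $X_j$ on an edge between $X_i$ and $X_j$ says that $X_j$ is an ancestor of $X_i$ or of a selection variable. An arrowhead says that it is not. In [5] these statements are proved for an oracle under faithfulness. The sample version is shown to be consistent for $p\gg n$ if, in addition, the graph is sparse and the relevant nonzero partial correlations are at least of order $n^{-d}$. For bounded degree, any $d<1/2$ is allowed. Related results for other algorithms [3, 7] also rest on faithfulness conditions.

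This assumption, called strong faithfulness [19], has two parts:

1. The partial correlations have a gap: each is either zero or fairly large.
2. The zeros are produced by the graph, and not by cancellation.

The first part can be examined in the data, up to sampling error. The second cannot, because a cancellation can reproduce exactly the distribution of another system. Nor does ordinary faithfulness give uniform error control [13]. Moreover, strong faithfulness often fails for randomly drawn coefficients [17], so it is not a safe default.

Some failures of faithfulness can be detected [11, 20]. Spirtes and Zhang [16] obtained uniform consistency under the weaker $k$-triangle-faithfulness assumption, for systems without hidden variables. Other work concerns the estimation of individual effects without strict faithfulness [1], or confidence intervals after a graph search [2, 21]. We know of no uniform guarantee for all marks of a high-dimensional PAG that does not assume a quantitative form of faithfulness.

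### 1.2. Complications arising from high dimension

The usual defense of faithfulness is that cancellations have probability zero when the parameters are drawn at random [9]. With $n$ observations, however, it is cancellation up to $n^{-1/2}$ that matters. This can have probability of order $n^{-1/2}$ at each of $p$ places in the graph. When $p\gg\sqrt n$, it is then almost certain to occur somewhere, and RFCI can return a grossly wrong mark (Example 1). A union bound over variables or tests is therefore of no use.

A second problem is that RFCI derives marks from other marks, along chains of unbounded length. Weak edges cannot be excluded from data, so each step is only approximately valid, and the errors could accumulate.

### 1.3. New contributions

We show that the visible part of strong faithfulness can certify the causal conclusions for which the invisible part is normally assumed. We use a model in the spirit of smoothed analysis [14]. The system is linear Gaussian and satisfies the bounds (B1) below. Two parameters of each observed variable are perturbed uniformly at random. Everything else, including the whole hidden part, is arbitrary.

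Theorem 3.1 bounds the probability that a family of partial covariances has a gap although one of its near-zeros is accidental. The bound does not depend on the number of variables, the number of tests, or the sizes of the conditioning sets. This solves the first problem of Section 1.2.

Theorem 3.2 solves the second problem for runs of RFCI with bounded degree. The gap removes the accumulated error at each step, so that all orientation rules hold exactly for a thresholded ancestor relation.

In Section 4 we add a check for the gap to the sample version of RFCI. The resulting algorithm controls the probability of any wrong mark, uniformly over the model (Theorem 4.1). For polynomial $p$, it returns the oracle output under a bounded-degree version of the assumptions of [5] with $d<1/6$ (Theorem 4.2). The exponent $1/6$ cannot be improved by any procedure, even for five variables (Theorem 4.3). Thus the critical margin is $n^{-1/2}$ when faithfulness is assumed, and $n^{-1/6}$ when the marks must be certified in our model.

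All proofs are given in the Appendix.

## 2. Preliminaries

We use the graphical terminology of [5], and identify observed variables with their indices.

### 2.1. Systems, effects and edge marks

A *system* consists of a DAG on $\mathbf V=\mathbf X\,\dot\cup\,\mathbf L\,\dot\cup\,\mathbf S$ and equations $V_v=U_v+N_v$. Here $U_v$ is a linear combination of the parents of $V_v$, and the $N_v$ are independent centered Gaussian variables with variances $s_v>0$. The variables $\mathbf X=(X_1,\dots,X_p)$ are observed. The sets $\mathbf L$ of latent variables and $\mathbf S$ of selection variables have any finite size. The data have the law of $\mathbf X$ given $\mathbf S$, with covariance matrix $\Sigma$.

A *test* is a triple $\tau=(a,b\mid C)$ with $a\ne b$ and $C\subseteq\{1,\dots,p\}\setminus\{a,b\}$. Its *order* is $|C|$. We write
$$\sigma_\tau=\sigma_{ab|C}=\operatorname{cov}(X_a,X_b\mid X_C,\mathbf S),$$
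and $\rho_\tau$ for the corresponding partial correlation.

Effects refer to the population before selection. The total effect of $X_k$ on $X_l$ is $\theta_{lk}=\operatorname{cov}(X_l,N_k)/s_k$. The effect of $X_k$ on selection is measured by the multiple correlation $\vartheta_k$ between $N_k$ and $\mathbf S$. It is zero unless $X_k$ is an ancestor of a selection variable.

Fix $w>0$. Write $k\preceq l$ if $k=l$, or if there is a sequence $k=k_0,\dots,k_r=l$ with $|\theta_{k_{i+1}k_i}|\ge w$ for all $i$. This is a partial order, since the graph is acyclic. Put
$$
\begin{aligned}
\operatorname{an}_w(Y)&=\{k: k\preceq l\text{ for some } l \text{ with } l\in Y\text{ or }\vartheta_l\ge w\},\\
\operatorname{de}_w(Y)&=\{l:k\preceq l\text{ for some }k\in Y\}.
\end{aligned}
$$

**Definition 2.1.** A graph on $\mathbf X$ is *$w$-sound* if the following hold for every edge between $i$ and $j$:

(i) a tail at $j$ implies $j\in\operatorname{an}_w(i)$;

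(ii) an arrowhead at $j$ implies $j\notin\operatorname{an}_w(i)$.

In a $w$-sound graph, every tail is correct in the sense of [5]. An arrowhead at $j$ implies $|\theta_{ij}|<w$ and $\vartheta_j<w$. Some tolerance for arrowheads is unavoidable, since a sufficiently weak edge cannot be detected.

### 2.2. Randomly rescaled mechanisms

Fix $\gamma\in(0,1/2]$. Given a system $\mathcal S$ and *gains* $g=(m_k,u_k)_{k\le p}\in[1-\gamma,1+\gamma]^{2p}$, let $\mathcal S^g$ be obtained by replacing the equation of each observed variable by
$$m_kX_k=U_k+\sqrt{u_k}\,N_k .$$
The equations of $\mathbf L$ and $\mathbf S$ are unchanged. We use the following assumptions, where $M\ge1$ is a constant.

**(B1)** For every $g$, the matrix $\Sigma$ of $\mathcal S^g$ has its eigenvalues in $[1/M,M]$. Each observed variable of $\mathcal S^g$ has variance at most $M$ before selection, and noise variance at least $1/M$.

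**(B2)** The gains are independent and uniform on $[1-\gamma,1+\gamma]$. They are drawn once and are not observed. The true system is $\mathcal S^g$.

Assumption (B1) allows dense graphs and arbitrarily weak edges. The system $\mathcal S$ may be unfaithful, and may depend on the sample size. The constant $\gamma$ can be arbitrarily small.

## 3. Oracle results

Section 3.1 shows that a gap makes accidental independences unlikely. Section 3.2 derives the soundness of RFCI from this, and Section 3.3 gives two examples.

### 3.1. A gap certifies its zeros

**Definition 3.1.** Let $0<\varepsilon<c$, and fix the gains $g$. A family of tests has the *gap* $(\varepsilon,c]$ if none of its members satisfies $\varepsilon<|\sigma_\tau(g)|\le c$. A test is *null* if $|\sigma_\tau(g)|\le\varepsilon$. It is *$(\delta,r)$-stable* if $|\sigma_\tau(g')|\le\delta$ for every $g'\in[1-\gamma,1+\gamma]^{2p}$ that differs from $g$ in the gains of at most $r$ variables.

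This is a quantitative version of Pearl's notion of stability [10].

**Theorem 3.1.** *Assume (B1) and (B2). Fix $r\ge1$ and $\eta\in(0,1/4)$. There are $K_0,\kappa>0$, depending only on $M,\gamma,r,\eta$, such that for every family $\mathcal T$ of tests not depending on $g$, and every $\varepsilon\in(0,1)$,*
$$
\mathbb P\bigl[\mathcal T\text{ has the gap }(\varepsilon,\varepsilon^{1-\eta}]\text{ and contains a null test that is not }(\varepsilon^{1-2\eta},r)\text{-stable}\bigr]\le K_0\varepsilon^{\kappa}.
$$

The family may consist of all tests of all orders. To prove the theorem, we move all gains along a stationary analytic flow. An unstable null test spends much more time inside the gap than below it, and a single test inside the gap destroys the gap for the whole family. A covering argument on the time axis then replaces the union bound. The use of a measure-preserving rotation to reduce to one dimension is borrowed from Kane [8].

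### 3.2. Soundness of RFCI

We use the following properties of RFCI ([5], Section 3.2).

**(P1)** Every stored separating set is minimal. In particular, deleting one of its elements gives a test that is declared dependent.

**(P2)** An unshielded triple $\langle i,j,k\rangle$ with $C=\operatorname{sepset}(i,k)$ is retained only if $(i,j\mid C\setminus\{j\})$ and $(j,k\mid C\setminus\{j\})$ are declared dependent. It becomes a v-structure exactly when $j\notin C$. All unshielded triples of the current graph are treated in this way before further rules are applied.

**(P3)** A discriminating path from $i$ to $k$ is used only if every two successive vertices are declared dependent given each subset of $\operatorname{sepset}(i,k)$ not containing them. It is then oriented by rule (R4) of [18].

**(P4)** All other marks come from rules (R1)–(R3) and (R5)–(R10) of [18].

A run is *$q$-sparse* if its initial skeleton search conditions on at most $q$ variables and leaves a graph of degree at most $q$. The later steps only condition on subsets of stored separating sets.

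**Theorem 3.2.** *Assume (B1), and fix $q\ge1$ and the gains $g$. There is a constant $K=K(M,\gamma,q)$ with the following property. Suppose that the tests of order at most $2q$ have the gap $(\varepsilon,c]$, and that the null ones among them are $(\delta,2q)$-stable, where $\varepsilon\le\delta$ and $c\le1$. Let*
$$K\sqrt{\delta/c}\le w\le c/K. \tag{3.1}$$
*Run RFCI, declaring exactly the null tests independent. If the run is $q$-sparse, then its output is $w$-sound for $\mathcal S^g$.*

Condition (3.1) can be met when $\delta$ is small compared with $c^3$. This is the origin of the exponent $1/6$.

The theorem rests on two lemmas, which hold under its assumptions. The first is a robust form of a known rule for inferring nonancestors [4, 15].

**Lemma 3.1 (Nonancestor rule).** *Let $(a,b\mid C)$ be null, with $|C|\le 2q-1$. If $k\notin\{a,b\}\cup C$ and neither $(a,k\mid C)$ nor $(b,k\mid C)$ is null, then $k\notin\operatorname{an}_w(\{a,b\}\cup C)$.*

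**Lemma 3.2 (Crossing rule).** *Let $(a,b\mid C)$ be null, with $|C|\le2q$. Let $h,j\in C$ be equal or incomparable under $\preceq$, with $h\notin\operatorname{an}_w(a)$ and $j\notin\operatorname{an}_w(b)$. Then at least one of the tests*
$$
(a,h\mid C\setminus\operatorname{de}_w(h)),\qquad (h,j\mid C\setminus\operatorname{de}_w(\{h,j\})),\qquad (b,j\mid C\setminus\operatorname{de}_w(j))
$$
*is null, where the middle test is omitted if $h=j$.*

The case $h=j$ gives the analogue of the fact that minimal separating sets consist of ancestors [15]. The case $h\ne j$ handles discriminating paths. Only three dependences are multiplied, whatever the length of the path.

### 3.3. Examples

**Example 1.** Take $p/3$ independent copies of
$$X_1=N_1,\qquad X_2=X_1+N_2,\qquad X_3=X_2-X_1+N_3,$$
with standard normal noises. After rescaling, $|\sigma_{13}|$ is of order $|m_2-1|$. If $\varepsilon\to0$ and $p\varepsilon\to\infty$, then with probability tending to one the test $(1,3\mid\varnothing)$ is null in some copy. RFCI makes $X_2$ a collider there, although its effect on $X_3$ is at least $2/3$. Thus random gains alone do not make RFCI sound.

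For $\varepsilon\ll c\ll1$, however, about $pc$ copies fall in $(\varepsilon,c]$. The probability that some copy is null and none falls in the gap is $O(p\varepsilon e^{-apc})=O(\varepsilon/c)$, for a constant $a>0$. Theorem 3.1 extends this phenomenon to dependent tests.

**Example 2.** Let $X_i=L_i+L_{i+1}+N_i$ and $Y_i=X_i+N_i'$, where the $X_i$ and $Y_i$ are observed and all latent variables and noises are standard normal. The DAG is a connected polytree, so paths cannot cancel. The partial correlations of order at most $2q$ take finitely many values, independently of the length of the chain. For small $\gamma$ they have a gap of constant width for all gains. Hence the gap can be present in connected systems of any size.

## 4. Certification in high-dimensional settings

We now observe $n$ i.i.d. draws of $\mathbf X$ given $\mathbf S$, and allow the system and $p=p_n\ge2$ to depend on $n$.

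### 4.1. The checked RFCI algorithm

Let $\hat\rho_\tau$ denote the sample partial correlation.

> **Algorithm 4.1 (Checked RFCI).** *Input:* the sample, $q\ge1$, and cut-offs $\varepsilon_n<c_n$.
>
> 1. If $\varepsilon_n<|\hat\rho_\tau|<c_n$ for some test of order at most $2q$, abstain.
> 2. Run RFCI, declaring independence when $|\hat\rho_\tau|\le\varepsilon_n$. Abstain if the run is not $q$-sparse.
> 3. Return the output of RFCI.

The check uses $O(p^{2q+2})$ partial correlations, and does not require knowledge of $M$ or $\gamma$. Two cut-offs have been used before to leave individual tests undecided [6]. Here one undecided test blocks all conclusions, and this is what permits simultaneous error control. We impose the following condition on the tuning parameters.

**(B3)** The number $q$ is fixed, $\varepsilon_n\to0$, $n\varepsilon_n^2/\log p_n\to\infty$, and $c_n=\varepsilon_n^\beta$ for some $0<\beta<1/3$.

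### 4.2. Uniform soundness and consistency

**Theorem 4.1.** *Assume (B2) and (B3). Let $w_n=\varepsilon_n^\zeta$, where $\beta<\zeta<(1-\beta)/2$. Then*
$$
\sup_{\mathcal S}\ \mathbb P\bigl[\text{Algorithm 4.1 returns a graph that is not }w_n\text{-sound for }\mathcal S^g\bigr]\to0 .
$$
*The supremum is over all systems with $p_n$ observed variables that satisfy (B1). The probability is over the gains and the sample.*

The choice $\zeta=1/3$ is always allowed. Condition (B3) can be met when $\log p_n=O(n^a)$ for some $a<1$. As for the level of a test, the probability is not conditional on the algorithm giving an answer.

The same event also controls the sizes of effects that are identified by the adjustment rule of Entner, Hoyer and Spirtes [6].

**Corollary 4.1.** *In the setting of Theorem 4.1, the following holds with probability tending to one, uniformly in $\mathcal S$. Suppose that a graph is returned. Let $a,j,k$ be any distinct vertices outside any set $C$ with $|C|\le2q-1$, such that*

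*(i) each vertex in $\{a\}\cup C$ is joined to $k$ by an edge with an arrowhead at $k$;*

*(ii) $|\hat\rho_{ak|C}|>\varepsilon_n$ and $|\hat\rho_{aj|C\cup\{k\}}|\le\varepsilon_n$.*

*Then the coefficient of $X_k$ in the sample regression of $X_j$ on $(X_k,X_C)$ differs from $\theta_{jk}$ by at most $K'w_n$, where $K'=K'(M,\gamma,q)$.*

The next result shows that the algorithm does not abstain under assumptions of the type used in [5]. No randomization is involved.

**Theorem 4.2.** *Assume (B3). Consider a sequence of systems for which the eigenvalues of $\Sigma$ lie in $[1/M,M]$, the observed law is faithful, and the oracle run of RFCI is $q$-sparse. Suppose that the nonzero partial correlations of order at most $2q$ have absolute value at least $2c_n$. Then Algorithm 4.1 returns the oracle RFCI-PAG with probability tending to one.*

Suppose that $p_n$ is polynomial in $n$ and that these partial correlations are at least of order $n^{-d}$, with $0\le d<1/6$. Take $\varepsilon_n=n^{-e}$ with $3d<e<1/2$, and $d/e<\beta<1/3$. Then Theorems 4.1 and 4.2 both apply.

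### 4.3. The exponent 1/6 is optimal

**Theorem 4.3.** *Let $c_n=o(n^{-1/6})$, and let $M$ exceed a suitable absolute constant. Consider systems with $p=5$ and $\mathbf S=\varnothing$ that satisfy (B1). Suppose that a procedure returns the oracle RFCI-PAG with probability tending to one along every sequence of such systems whose observed laws are faithful, with all nonzero partial correlations at least $c_n$ in absolute value.*

*Then there is a sequence of such systems for which, under (B2), the procedure returns the edge $X_4\to X_5$ with probability tending to one. In these systems $X_4$ is not an ancestor of $X_5$, and the effect of $X_5$ on $X_4$ is at least $2/3$.*

Both marks of this edge are wrong, and the error does not come from an unlikely draw of the gains.

## 5. Discussion

In linear Gaussian systems satisfying (B1) and (B2), a visible gap in the partial correlations certifies all marks of a bounded-degree run of RFCI. The number of variables enters only through the estimation of $\Sigma$. The price of not assuming faithfulness is a change of the critical margin from $n^{-1/2}$ to $n^{-1/6}$.

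The results have several limitations. They do not make gaps more common, and by [17] the algorithm will abstain on many large systems. It may be applied to a subset of variables chosen in advance, since the others can be regarded as latent, but we do not cover subsets chosen from the data. Our constants are not intended for numerical use, and $q$ is fixed. Growing $q$, general bounded densities for the gains, and the behavior at $d=1/6$ remain open.

## Appendix: Proofs

We write $A\lesssim B$ if $A$ is at most a constant times $B$, and $A\asymp B$ if also $B\lesssim A$. The constants depend only on $M,\gamma,q$, and on $r,\eta$ where these appear. We often use that all norms are equivalent on a space of polynomials of bounded degree in a bounded number of variables.

### A.1. Dependence on the gains

**Lemma A.1.** *Assume (B1). There is $h_0=h_0(M)>0$ such that every $\sigma_\tau$ is holomorphic and bounded by $2M$ on the complex $h_0$-neighborhood, in the maximum norm, of the cube of gains.*

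*Proof.* Let $\Xi(g)$ be the precision matrix of $(\mathbf X,\mathbf L)$ given $\mathbf S=0$. For a vector $v$ with observed part $x$,
$$v^T\Xi(g)v=\sum_{k\le p}\frac{(m_kx_k-U_k(v))^2}{u_ks_k}+H(v),$$
where the quadratic form $H\ge0$ does not depend on $g$. For real $g$ in the cube we also have $v^T\Xi(g)v\ge x^T\Sigma^{-1}x\ge|x|^2/M$.

Let $g'$ be complex with $\|g'-g\|_\infty\le h\le1/4$. By Cauchy–Schwarz and $s_k\ge1/M$,
$$|v^T\{\Xi(g')-\Xi(g)\}v'|\lesssim h\,\{v^T\Xi(g)v\}^{1/2}\{v'^T\Xi(g)v'\}^{1/2}.$$
This bound persists after the rows and columns in $C$ are deleted. For small $h$, the remaining matrices therefore satisfy $\Xi(g')=\Xi(g)^{1/2}(I+E)\Xi(g)^{1/2}$ with $\|E\|\le1/2$. The $(a,b)$ entry of the inverse is $\sigma_{ab|C}(g')$. Its modulus is at most $2\{\sigma_{aa|C}(g)\sigma_{bb|C}(g)\}^{1/2}\le2M$. ∎

We also need an exact formula for changing a few mechanisms. Take $\mathcal S^g$ as the reference system, and let $U_k,N_k,s_k$ now refer to it. A change of the gains of $k$ replaces its equation by $mX_k=U_k+\sqrt u\,N_k$. The relative gains $(m,u)$ range over a rectangle in $[1/3,3]^2$ that contains $(1,1)$ and has sides $\asymp1$.

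Let $W$ be a set of boundedly many observed variables, and put $Z=(X_k,(X_k-U_k)/\sqrt{s_k})_{k\in W}$. Changing their gains multiplies the joint density of $\mathbf V$ by a constant times $\exp(-Z^TQZ/2)$. Here $Q$ is block diagonal, with blocks
$$\frac1u\begin{pmatrix}\mu^2&\mu\\ \mu&1-u\end{pmatrix},\qquad \mu=\frac{m-1}{\sqrt{s_k}} .$$
Let $G=\operatorname{cov}(Z\mid X_C,\mathbf S)$ and $v_a=\operatorname{cov}(Z,X_a\mid X_C,\mathbf S)$. By the Woodbury identity, the new value $\sigma'$ of $\sigma=\sigma_{ab|C}$ satisfies
$$D\,(\sigma-\sigma')=v_a^T\operatorname{adj}(I+QG)\,Q\,v_b,\qquad D=\det(I+QG). \tag{A.1}$$
The number $D$ is the ratio of the determinants of the new and old conditional precision matrices. Clearly $D\lesssim1$, and exchanging the two systems gives $D\asymp1$. After clearing the powers of $u$, we obtain:

**(F)** As a function of the gains of $W$, $\sigma_\tau$ is a ratio of polynomials of bounded degree, whose denominator is $\asymp1$ on the cube.

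For $W=\{k\}$ write $v_a=(x_a,z_a)^T$. For $2\times2$ matrices, $\operatorname{adj}(I+QG)Q=Q+\det(Q)\operatorname{adj}(G)$. Since $\det Q=-\mu^2/u$, formula (A.1) becomes
$$
\begin{aligned}
uD(\sigma-\sigma')={}&\mu^2\{x_ax_bR^2+G_{12}(x_az_b+z_ax_b)-G_{11}z_az_b\}\\
&+\mu(x_az_b+z_ax_b)+(1-u)z_az_b ,
\end{aligned}
$$
where $R^2=1-G_{22}$ is the squared multiple correlation between $N_k$ and $(X_C,\mathbf S)$. If the test is $(\delta,1)$-stable, this polynomial in $(\mu,u)$ is $O(\delta)$ on a rectangle with sides $\asymp 1$. Its coefficients are then $O(\delta)$, so that
$$|z_az_b|\lesssim\delta,\qquad |x_az_b+z_ax_b|\lesssim\delta,\qquad |x_ax_b|R^2\lesssim\delta. \tag{A.2}$$

### A.2. Proof of Theorem 3.1

By enlarging $K_0$ we may assume that $\varepsilon$ is small. Put $c=\varepsilon^{1-\eta}$ and $\delta=\varepsilon^{1-2\eta}$, and let $\mathcal E$ be the event in the theorem.

*Step 1: A stationary flow.* Index the gains by $\nu=1,\dots,2p$. The first coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. We may therefore write $g_\nu=1+\gamma\xi_{\nu,1}$, with independent uniform points $\xi_\nu$ on the sphere.

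Independently of these, let $A_\nu$ be skew-symmetric $3\times3$ matrices whose free entries are independent and uniform on $[-1,1]$. Let $g(t)$ be the gains defined by the points $e^{tA_\nu}\xi_\nu$, and put $\phi_\tau(t)=\sigma_\tau(g(t))$. The process $g(t)$ is stationary. By Lemma A.1, each $\phi_\tau$ is holomorphic and bounded by $2M$ on a disc of fixed radius around every real $t$.

*Step 2: The flow detects instability.* We claim that there are constants $d_1$ and $a_0>0$ with the following property. If $\tau$ is not $(\delta,r)$-stable at $g$, then, conditionally on $\xi$, with probability at least $1/2$ some Taylor coefficient of $\phi_\tau$ at $0$ of order at most $d_1$ has modulus at least $a_0\delta$.

Let $J$ be the set of at most $2r$ gains that witnesses the instability. Put
$$F(A)=\sigma_\tau\bigl((1+\gamma(e^{A_\nu}\xi_\nu)_1)_\nu\bigr),$$
so that $\phi_\tau(t)=F(tA)$. First let $A_\nu=0$ for $\nu\notin J$. For $\nu\in J$, rotate by an angle $\alpha_\nu$ in a plane containing $\xi_\nu$ and the first axis. The gains in $J$ become $1+\gamma\cos(\psi_\nu+\alpha_\nu)$ for some $\psi_\nu$, and they cover their whole range.

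By (F), this restriction of $F$ equals $P_1/P_2$ for trigonometric polynomials of bounded degree, with $\sup|P_2|\lesssim1$ and $\sup|P_1|\gtrsim\delta$. On this finite-dimensional space, the Taylor coefficients at $0$ up to some fixed order $d_1$ define a norm. Hence one such coefficient of $P_1$ is $\gtrsim\delta$ in modulus. By the Leibniz rule the same holds for $F$, with some order $i\le d_1$.

Let $F_i$ be the homogeneous part of degree $i$ of $F$. The $i$th Taylor coefficient of $\phi_\tau$ is $F_i(A)$. Now fix arbitrary values of $A_\nu$ for $\nu\notin J$. As a polynomial in $A_J$, the part of $F_i(A)$ of degree $i$ is still $F_i(A_J,0)$. Thus $F_i(A)$ is a polynomial of degree at most $d_1$ in at most $6r$ uniform variables, with a coefficient of modulus $\gtrsim\delta$. By compactness of the unit sphere in this space of polynomials, the median of its absolute value is $\gtrsim\delta$. This proves the claim.

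Call a time $t$ *bad* if $\mathcal T$ has the gap at $g(t)$ and, for some $\tau\in\mathcal T$, we have $|\phi_\tau(t)|\le\varepsilon$ while a Taylor coefficient at $t$ of order at most $d_1$ has modulus at least $a_0\delta$. Let $B$ be the set of bad times in $[0,1]$. On $\mathcal E$, apply the claim to one unstable null test, chosen as a function of $\xi$. By stationarity,
$$\mathbb P(\mathcal E)\le2\,\mathbb P(0\text{ is bad})=2\,\mathbb E|B|. \tag{A.3}$$

*Step 3: Bad times are rare.* We bound $|B|$ for every realization. Let $t_0\in B$, with witness $\phi=\phi_\tau$. Put $\ell=\varepsilon^{\eta/(2d_1)}$ and $d_2=\lceil4d_1/\eta\rceil$. Let $P$ be the Taylor polynomial of $\phi$ at $t_0$ of degree $d_2$. Cauchy's estimates give $|\phi-P|\le\varepsilon$ on $[t_0-\ell,t_0+\ell]$. On the same interval,
$$\sup|P|\gtrsim\delta\ell^{d_1}=\varepsilon^{1-3\eta/2},$$
and so $\sup|P|>2c$ for small $\varepsilon$.

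By continuity there is a nondegenerate interval $I\subseteq[t_0-\ell,t_0+\ell]$, centered at $t_0$, with $\sup_I|\phi|=c$. At every bad time in $I$ the gap holds, whichever test witnesses that time. Hence $|\phi|\le\varepsilon$ and $|P|\le2\varepsilon$ on $B\cap I$, whereas $\sup_I|P|\ge c/2$.

The Remez inequality [12] states that for a real polynomial of degree at most $d_2$, the set $\{t\in I:|P(t)|\le x\sup_I|P|\}$ has measure at most $4x^{1/d_2}|I|$. Consequently
$$|B\cap I|\le4(4\varepsilon^\eta)^{1/d_2}|I|.$$
Every compact subset of $B$ is covered by the interiors of finitely many such intervals. In a minimal subcover, no point lies in more than two of them. All of them lie in $[-1,2]$, so $|B|\le24(4\varepsilon^\eta)^{1/d_2}$. Together with (A.3), this proves the theorem with $\kappa=\eta/d_2$. ∎

### A.3. Proofs of Lemmas 3.1 and 3.2

The constant $K$ in (3.1) is chosen larger than all implied constants require. Then $\varepsilon\le\delta\le c^3/K^4$. In particular, a test of order at most $2q$ with $|\sigma_\tau|\lesssim\varepsilon$ is null.

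*Proof of Lemma 3.1.* Let $\mathcal D$ be the set of all $k\notin\{a,b\}\cup C$ for which neither $(a,k\mid C)$ nor $(b,k\mid C)$ is null. It suffices to show, for $k\in\mathcal D$, that $\vartheta_k<w$ and that $|\theta_{lk}|\ge w$ implies $l\in\mathcal D$. Indeed, every chain of effects starting in $\mathcal D$ then stays in $\mathcal D$.

Fix $k\in\mathcal D$ and use the notation of (A.2). We have $|x_a|,|x_b|>c$ and
$$\sigma_{ab|C\cup\{k\}}=\sigma_{ab|C}-x_ax_b/G_{11}.$$
The modulus of this quantity is at least $c^2/M-\varepsilon>\varepsilon$. By the gap it exceeds $c$, and therefore $|x_ax_b|\gtrsim c$.

Put $\omega=\sqrt{\delta/c}\le w/K$. Dividing (A.2) by $|x_ax_b|$ shows that $R\lesssim\omega$, and that both the sum and the product of $z_a/x_a$ and $z_b/x_b$ are $O(\omega^2)$. Hence
$$|z_a/x_a|+|z_b/x_b|\lesssim\omega .$$
Now $\vartheta_k\le R$. For every observed $l$, Cauchy–Schwarz and (B1) give
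$$z_l=\sqrt{s_k}\,\theta_{lk}+O(R),$$
where $z_l=0$ for $l\in C$. It follows that $\vartheta_k<w$, and that $|\theta_{lk}|<w$ for all $l\in\{a,b\}\cup C$.

Let $l\ne k$ satisfy $|\theta_{lk}|\ge w$. Then $l\notin\{a,b\}\cup C$ and $|z_l|\gtrsim w$. If $(a,l\mid C)$ were null, then (A.2) for that test would give
$$|z_l|\lesssim\delta/|x_a|+|z_a/x_a|\,|x_l|\lesssim\omega,$$
a contradiction. The same argument applies to $b$. Thus $l\in\mathcal D$. ∎

*Proof of Lemma 3.2.* We vary only the noise variances of the variables in $C$. Let $t_k$ be the change in the variance of $N_k$. The vector $t$ ranges over a box $T$ that contains $0$ and has sides $\asymp1$. Write $\|\cdot\|$ for the supremum over $T$.

Replace $\mathbf S$ by a linear transform that has identity covariance matrix at $t=0$, and put $C'=C\cup\mathbf S$. Let $\theta^k$ be the vector of total effects of $X_k$ on $\{a,b\}\cup C'$. Its $\mathbf S$-part has Euclidean norm $\vartheta_k/\sqrt{s_k}$. Before selection, these variables have covariance matrix
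$$\Gamma(t)=\Gamma(0)+\sum_{k\in C}t_k\theta^k(\theta^k)^T .$$
Its eigenvalues are $\asymp1$ on $T$. At $t=0$ this follows from (B1) by taking the Schur complement of the $\mathbf S$-block. Elsewhere, noise variances have changed by factors in $[1/3,3]$. For $i\in\{a,b\}$ and $k,l\in C$ define
$$
y_{ik}=\theta^k_i-\Gamma_{iC'}\Gamma_{C'C'}^{-1}\theta^k_{C'},\qquad
y_{kl}=(\theta^k_{C'})^T\Gamma_{C'C'}^{-1}\theta^l_{C'} .
$$
Differentiation gives
$$\frac{\partial\sigma_{ab|C}}{\partial t_h}=y_{ah}y_{bh},\qquad \frac{\partial y_{bh}}{\partial t_j}=-y_{hj}y_{bj}. \tag{A.4}$$

Each $t_k$ enters through a matrix of rank one. By the formula for bordered determinants, $\sigma_{ab|C}$ and all the functions $y$ are therefore ratios of multi-affine polynomials, with denominator
$$\Delta(t)=\det\Gamma_{C'C'}(t)/\det\Gamma_{C'C'}(0)\asymp1.$$
For such ratios, equivalence of norms gives $\|\partial f\|\lesssim\|f\|$. Since a product of nonzero polynomials is nonzero, compactness also gives $\|f_1f_2\|\gtrsim\|f_1\|\|f_2\|$. Stability and (A.4) now yield
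$$\|y_{ah}\|\|y_{bh}\|\lesssim\delta,\qquad \|y_{ah}\|\|y_{hj}\|\|y_{bj}\|\lesssim\delta. \tag{A.5}$$

Suppose that none of the tests in the lemma is null. We show that $\|y_{ah}\|\gtrsim c$. Let $E=C\cap\operatorname{de}_w(h)$ and $E'=E\setminus\{h\}$, and set $t_k=0$ outside $E'$. For $k\in E$, let $\tilde\theta^k$ agree with $\theta^k$ on $C\cap\operatorname{de}_w(k)$ and vanish elsewhere. No member of $E$ lies in $\operatorname{an}_w(a)$. Hence $\tilde\theta^k$ differs from $\theta^k$ by $O(w)$ on $\{a\}\cup C'$.

Let $\tilde y_{ah}$ be computed from the vectors $\tilde\theta^k$, with $\Gamma(0)$ unchanged. Then $\tilde y_{ah}=y_{ah}+O(w)$ on the box. The vectors $\tilde\theta^k$, $k\in E'$, form a unitriangular basis for the coordinates in $E'$. Let $t_k\to\infty$ for all $k\in E'$. The modified matrix $\Gamma_{C'C'}^{-1}$ converges to the inverse of the restriction of $\Gamma(0)$ to $C'\setminus E'$, padded with zeros. Consequently $-\tilde y_{ah}$ converges to the coefficient of $X_h$ in the regression of $X_a$ on $(X_h,X_{C\setminus E},\mathbf S)$. Its modulus is $\gtrsim c$, because $(a,h\mid C\setminus E)$ is not null.

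This limit is the ratio of the coefficients of $\prod_{k\in E'}t_k$ in the numerator and the denominator of $\tilde y_{ah}$. The coefficient in the denominator is
$$\det\Gamma_{C'\setminus E',\,C'\setminus E'}(0)/\det\Gamma_{C'C'}(0)\asymp1 .$$
So the numerator has a coefficient of modulus $\gtrsim c$, and $\|\tilde y_{ah}\|\gtrsim c$. Since $w\le c/K$, we obtain $\|y_{ah}\|\gtrsim c$. By symmetry, $\|y_{bj}\|\gtrsim c$.

If $h\ne j$, repeat the argument with $E=C\cap\operatorname{de}_w(\{h,j\})$ and $E'=E\setminus\{h,j\}$. Since $h$ and $j$ are incomparable, the vectors $\tilde\theta^k$, $k\in E'$, again form a unitriangular basis for $E'$. Outside $E'$, the vectors $\tilde\theta^h$ and $\tilde\theta^j$ are coordinate vectors. The limit of $\tilde y_{hj}$ is therefore the $(h,j)$ entry of the inverse covariance matrix of $C'\setminus E'$. Its modulus is $\asymp|\sigma_{hj|C\setminus E}|>c$, and so $\|y_{hj}\|\gtrsim c$.

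By (A.5), we get $c^2\lesssim\delta$ if $h=j$, and $c^3\lesssim\delta$ otherwise. Both contradict (3.1). ∎

### A.4. Proof of Theorem 3.2

Write $\operatorname{an}$ for $\operatorname{an}_w$. This operation is transitive: if $Y\subseteq\operatorname{an}(Y')$, then $\operatorname{an}(Y)\subseteq\operatorname{an}(Y')$. We first derive three facts from the lemmas.

*(a) A stored separating set $C$ for $a$ and $b$ lies in $\operatorname{an}(\{a,b\})$.*

Otherwise, choose a $\preceq$-maximal element $h$ of $C\setminus\operatorname{an}(\{a,b\})$. Then $C\cap\operatorname{de}_w(h)=\{h\}$. Put $C_0=C\setminus\{h\}$. By Lemma 3.2, one of $(a,h\mid C_0)$ and $(b,h\mid C_0)$ is null. Therefore
$$\sigma_{ab|C_0}=\sigma_{ab|C}+\sigma_{ah|C_0}\sigma_{bh|C_0}/\sigma_{hh|C_0}=O(\varepsilon).$$
So $(a,b\mid C_0)$ is null, contrary to (P1).

*(b) Let $|C_1|\le q$, and let $v_0,\dots,v_r$ be distinct vertices. Suppose that no test of two successive vertices given a subset of $C_1$ is null, and that $v_i\notin\operatorname{an}(\{v_{i-1},v_{i+1}\})$ for $0<i<r$. If $\{v_1,\dots,v_{r-1}\}\subseteq C\subseteq C_1\setminus\{v_0,v_r\}$, then $(v_0,v_r\mid C)$ is not null.*

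We use induction on $r$. The case $r=1$ is part of the assumption. For $r\ge2$, choose $\preceq$-maximal elements $h,j$ of $\{v_1,\dots,v_{r-1}\}$ with $v_1\preceq h$ and $v_{r-1}\preceq j$. They are equal or incomparable. Moreover, $h\notin\operatorname{an}(v_0)$ and $j\notin\operatorname{an}(v_r)$.

Consider the subsequences from $v_0$ to $h$, between $h$ and $j$, and from $j$ to $v_r$. They are shorter than the given sequence. By maximality of $h$ and $j$, their interior vertices lie in the corresponding conditioning sets of Lemma 3.2. By induction, none of the tests in that lemma is null. Hence $(v_0,v_r\mid C)$ is not null.

*(c) Let $(a,b\mid C)$ be null, and let $\{a,b\}\cup C\subseteq W\subseteq\operatorname{an}(\{a,b\})$ with $|W|\le2q+2$. Then $W\setminus C$ has a partition into sets $I\ni a$ and $J\ni b$ such that $(x,y\mid C)$ is null for all $x\in I$ and $y\in J$.*

Start with $I=\{a\}$ and $J=\{b\}$, and add the other vertices one at a time. Let $Z=C\cup I\cup J$ and $v\in W\setminus Z$. For $x\in I$ and $y\in J$, put $Z_{xy}=Z\setminus\{x,y\}$, so that $|Z_{xy}|\le2q-1$. The covariance matrix of $I\cup J$ given $(X_C,\mathbf S)$ is block diagonal up to $O(\varepsilon)$. Hence $(x,y\mid Z_{xy})$ is null.

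Since $v\in\operatorname{an}(Z)$, Lemma 3.1 shows that $(x,v\mid Z_{xy})$ or $(y,v\mid Z_{xy})$ is null. In the regression of $X_v$ on $(X_Z,\mathbf S)$, the coefficient of $X_x$ or of $X_y$ is therefore $O(\varepsilon)$. This holds for every pair $(x,y)$. So either all coefficients on $I$ are $O(\varepsilon)$, or all coefficients on $J$ are. In the first case $\sigma_{xv|C}=O(\varepsilon)$ for all $x\in I$, and we add $v$ to $J$. In the second case we add $v$ to $I$.

We now show, by induction over the run, that each mark satisfies Definition 2.1 when it is made. Validity of a mark does not depend on the other edges, so later deletions do not affect it.

*Unshielded triples.* Let $\langle i,j,k\rangle$ be as in (P2). If $j\notin\operatorname{sepset}(i,k)$, then $j\notin\operatorname{an}(\{i,k\})$ by Lemma 3.1. Otherwise $j\in\operatorname{an}(\{i,k\})$ by (a).

*Discriminating paths.* Let $\pi=\langle i,\dots,l,j,k\rangle$ be as in (P3), and put $C=\operatorname{sepset}(i,k)$. By induction, each vertex $h$ strictly between $i$ and $j$ lies in $\operatorname{an}(k)$, but not in $\operatorname{an}(h')$ for either neighbor $h'$ on $\pi$. Applied to $l$, this gives $k\notin\operatorname{an}(j)$ and $\operatorname{an}(\{l,k\})=\operatorname{an}(k)$. Rule (R4) is therefore valid if
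$$j\in C\iff j\in\operatorname{an}(k). \tag{A.6}$$

Suppose that (A.6) fails. Let $W$ consist of $C$ and the vertices of $\pi$. The vertex $j$ lies in $C$ or in $\operatorname{an}(k)$, so $W\subseteq\operatorname{an}(\{i,k\})$ by (a). All interior vertices of $\pi$ are adjacent to $k$, so $|W|\le2q+2$.

Take the partition from (c). There is a subpath of $\pi$ from some $x\in I$ to some $y\in J$ whose interior vertices all lie in $C$. If $j$ is one of these, then $j\notin\operatorname{an}(\{l,k\})$, because (A.6) fails. Thus (b) applies to the subpath and shows that $(x,y\mid C)$ is not null. This contradicts (c).

*The remaining rules.* On each edge of the current skeleton, between $i$ and $j$ say, put a tail at $j$ if $j\in\operatorname{an}(i)$ and an arrowhead otherwise. By transitivity there are no directed or almost directed cycles. By antisymmetry of $\preceq$, the endpoints of an undirected edge lie in $\operatorname{an}(\varnothing)$, and so they receive no arrowheads. We thus obtain an ancestral graph. It agrees with all marks made so far, and its unshielded colliders are exactly those found in (P2).

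The rules in (P4) are valid in any such graph; the arguments of [18] for these rules do not use maximality. Specifically:

- (R2) and (R8) follow from transitivity, and (R6) from the property of undirected edges just noted.
- (R1), (R3) and (R7) use in addition that an unshielded noncollider lies in $\operatorname{an}$ of its two neighbors.
- (R5), (R9) and (R10) follow by propagating an arrowhead through successive unshielded noncolliders, as in (R1). For (R5) this would create a directed cycle. For (R9) and (R10), denying the asserted tail would create an almost directed cycle.

This completes the induction. ∎

### A.5. Proofs for Section 4.2

Gaussian concentration gives
$$\mathbb P\bigl(\|\hat\Sigma-\Sigma\|_{\max}>x\bigr)\lesssim p^2\exp(-a_1nx^2),\qquad 0<x\le1,$$
where $a_1=a_1(M)>0$. Partial correlations and regression coefficients of bounded order are Lipschitz functions near $\Sigma$. By (B3), with probability tending to one uniformly, all those that we use are estimated with error at most $\varepsilon_n$. We work on this event.

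*Proof of Theorem 4.1.* Put $\varepsilon=2M\varepsilon_n$ and $c=c_n/(3M)$. If the check is passed and $n$ is large, then the tests of order at most $2q$ have the gap $(\varepsilon,c]$. The null ones are exactly those declared independent.

Choose $\eta\in(0,1/4)$ with $1-2\eta-\beta>2\zeta$, and put $\delta=\varepsilon^{1-2\eta}$. For large $n$ we have $\varepsilon^{1-\eta}\le c$. By Theorem 3.1, the probability that the gap holds and some null test is not $(\delta,2q)$-stable is at most $K_0\varepsilon^\kappa$. Finally, $\sqrt{\delta/c}=o(w_n)$ and $w_n=o(c)$. Hence (3.1) holds for large $n$, and Theorem 3.2 applies. ∎

*Proof of Corollary 4.1.* On the event just used, (i) gives $k\notin\operatorname{an}_{w_n}(\{a\}\cup C)$. The first bound in (A.5) uses only stability. For the null test $(a,j\mid C\cup\{k\})$ it gives $|y_{ak}y_{jk}|\lesssim\delta$ at $t=0$.

Let $b_a$ and $b_j$ be the coefficients of $X_k$ in the regressions of $X_a$ and $X_j$ on $(X_k,X_C,\mathbf S)$. Then
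$$y_{ak}=-b_a+O(w_n),\qquad y_{jk}=\theta_{jk}-b_j+O(w_n).$$
By (ii), $|b_a|\gtrsim c$. Therefore $|\theta_{jk}-b_j|\lesssim\delta/c+w_n\lesssim w_n$. The sampling error $\varepsilon_n$ is of smaller order. ∎

*Proof of Theorem 4.2.* Each sample partial correlation of order at most $2q$ has modulus at most $\varepsilon_n$ or at least $2c_n-\varepsilon_n\ge c_n$, according as its population value is zero or not. So the check is passed, and the run coincides with the oracle run. ∎

### A.6. Proof of Theorem 4.3

Choose $\lambda=\lambda_n>0$ with $c_n=o(\lambda^2)$ and $\lambda^2=o(n^{-1/6})$. Let $L_1,L_2,N_1,\dots,N_5$ be independent standard normal, and consider the system
$$
\begin{aligned}
X_5&=L_1+L_2+N_5, & X_4&=X_5+L_1+L_2+2N_4,\\
X_3&=\lambda^2X_4+N_3, & X_i&=X_3+\lambda L_i+N_i\quad(i=1,2).
\end{aligned}
$$
It satisfies (B1) with an absolute constant. The variable $X_4$ is not an ancestor of $X_5$, and after rescaling $\theta_{45}=1/m_4\ge2/3$. For all gains,
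$$\sigma_{35|4}=0,\qquad \sigma_{12|3}=\frac{\lambda^2}{m_1m_2}\operatorname{cov}(L_1,L_2\mid X_3)=O(\lambda^6).$$

*Step 1: The other tests.* We claim that at unit gains, every other partial covariance has a nonzero Taylor coefficient in $\lambda$ of order at most two. At $\lambda=0$ the blocks $\{1,2,3\}$ and $\{4,5\}$ are independent.

A test with both endpoints in one block is nonzero at $\lambda=0$, unless it is $(1,2\mid\{3\}\cup T)$ with $T\subseteq\{4,5\}$. For $T\neq\varnothing$, its coefficient of $\lambda^2$ is
$$\operatorname{cov}(L_1,L_2\mid X_T)=-\operatorname{var}\mathbb E(L_1\mid X_T)\ne0.$$

Now let $i\in\{1,2,3\}$ and $j\in\{4,5\}$, and split the conditioning set into its parts $C_1,C_2$ in the two blocks. The coefficient of $\lambda$ is a product of two factors.

- The first is the sum of the coefficients of $X_1$ and $X_2$ in the residual of $X_i$ on $X_{C_1}$ at $\lambda=0$. It equals $1$, $1/2$, $-1/2$ or $-2/3$, except when $i=3$ and $C_1=\varnothing$.
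- The second is $\operatorname{cov}(L_1,X_j\mid X_{C_2})$, which equals $1$, $2$, $1/3$ or $3/13$.

Apart from $\sigma_{35|4}$, the remaining cases are $\sigma_{34}$, $\sigma_{34|5}$ and $\sigma_{35}$. Each is a nonzero multiple of $\lambda^2$. This proves the claim.

The Taylor coefficients are analytic in $g$. Hence for almost every $g$, all partial correlations other than $\rho_{12|3}$ and $\rho_{35|4}$ have modulus at least $a(g)\lambda^2$ for small $\lambda$, where $a(g)>0$.

*Step 2: A faithful neighbor.* Fix such a $g$. Obtain $\Sigma^*$ from $\Sigma$ by subtracting $\sigma_{12|3}$ from the entries $(1,2)$ and $(2,1)$. For large $n$, exactly the partial correlations $\rho_{12|3}$ and $\rho_{35|4}$ vanish under $\Sigma^*$, and all others exceed $c_n$ in modulus.

Under $\Sigma^*$, let $e_1,e_2,e_4$ be the residuals of $X_1,X_2,X_4$ on $X_3$, and let $e_5$ be the residual of $X_5$ on $X_4$. These residuals are uncorrelated with $X_3$, and $\operatorname{cov}(e_1,e_2)=\operatorname{cov}(e_4,e_5)=0$. Their four remaining covariances are $O(\lambda)$, while their variances are $\asymp1$. So $\Sigma^*$ is generated by a system with the edges
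$$3\to1,\qquad 3\to2,\qquad 3\to4,\qquad 4\to5,$$
and one latent parent with small coefficients for each pair in $\{1,2\}\times\{4,5\}$. This system satisfies (B1) with an absolute constant. Its DAG entails the two independences, so its observed law is faithful.

For this system, oracle RFCI deletes exactly two edges: between $1$ and $2$ with separating set $\{3\}$, and between $3$ and $5$ with separating set $\{4\}$. The triple $\langle1,4,2\rangle$ is a v-structure, and $\langle1,3,2\rangle$ is not. Rule (R3) puts an arrowhead at $4$ on the edge between $3$ and $4$. Rule (R1) then gives $X_4\to X_5$.

*Step 3: Indistinguishability.* By assumption, the procedure returns this edge under $\Sigma^*$ with probability tending to one. Since $\|\Sigma-\Sigma^*\|=O(\lambda^6)$, the Kullback–Leibler divergence between the two laws of the sample is $O(n\lambda^{12})\to0$. By Pinsker's inequality, the procedure also returns the edge under $\Sigma$ with probability tending to one. This holds for almost every $g$, and dominated convergence completes the proof. ∎
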